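\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=28mm]{geometry}

\newcommand\eps\varepsilon
\newcommand\ph\varphi
\newcommand\spec{{\rm spec}\,}
\newcommand\dist{{\rm dist}}
\newcommand\re{{\rm Re}\,}
\newcommand\ri{{\rm i}}
\newcommand\C{{\mathbb C}}
\newcommand\R{{\mathbb R}}
\newcommand\T{{\mathbb T}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\D{{\mathbb D}}
\newcommand\ovD{{\overline{\mathbb D}}}
\newcommand\PE{{\rm \Psi E}}
\newcommand\cX{{\mathcal X}}
\newcommand\cK{{\mathcal K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}
 {\par\medskip\noindent\refstepcounter{theorem}{\bf Remark \thetheorem}\ }
 {\par\medskip}
\newenvironment{proof}
 {\par\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{proofof}[1]
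 {\par\medskip\noindent{\bf Proof of #1.}}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{\bf Large inverses of random Jacobi operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
We ask whether the inverse of a non-selfadjoint random Jacobi operator $A$,
and with it the stability constant of the finite section method, is bounded
by a power of the reciprocal distance from the origin to the spectrum. It is
not. For every small $\delta>0$ we construct such an operator, of norm at most
$3$, with constant off-diagonals and finitely many complex values on the main
diagonal, for which $\dist(0,\spec A)\ge\delta$ and
$\|A^{-1}\|\ge\exp(\delta^{-1/8})$. We also construct single operators whose
resolvent grows along a ray like any prescribed integer power of the
reciprocal distance. Two upper bounds complement the examples. If the
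subdiagonal values are larger in modulus than the superdiagonal values, and
the latter are non-zero, then the resolvent of each single operator has finite
order of growth. If moreover the main diagonal takes $N$ values, $N\ge3$ odd,
and the superdiagonal is sufficiently small, then the largest possible order
in the region of plus-index zero lies between $(N+1)/2$ and $N$.
\end{quote}

\section{Introduction}
Throughout, $U,V,W\subset\C$ are compact and non-empty. The smallest and the
largest modulus of an element of $U$ are called $u_*$ and $u^*$, and
$v_*,w_*,w^*$ have the same meaning for $V$ and $W$.
\medskip

{\bf Infinite matrices. } The class $M(U,V,W)$ consists of the operators
\[
(Ax)_n\ =\ u_nx_{n-1}+v_nx_n+w_nx_{n+1},\qquad n\in\Z,
\]
whose rows $(u_n,v_n,w_n)$ belong to $U\times V\times W$. They act on
$\ell^p(\Z)$, where $p\in[1,\infty]$ is fixed. Neither their spectra nor any
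of our estimates depend on $p$.
\medskip

{\bf Random and pseudoergodic operators. } Following Davies \cite{Davies}, we
call $A\in M(U,V,W)$ {\sl pseudoergodic}, in symbols $A\in\PE(U,V,W)$, if each
finite string over $U\times V\times W$ is approximated arbitrarily well by
consecutive rows of $A$. This holds almost surely if the entries are drawn
independently from three distributions with supports $U$, $V$ and $W$. Our
statements on pseudoergodic operators are therefore also almost sure
statements on random operators.

We use two facts from the paper \cite{LR} of Lindner and Roch. First, by
\cite[Theorem 2.1]{LR}, all $A\in\PE(U,V,W)$ have the same spectrum, namely
\begin{equation}\label{eq:Sigma}
\Sigma=\Sigma(U,V,W):=\{\lambda:\ Bx=\lambda x\textrm{ for some }
B\in M(U,V,W),\ 0\ne x\in\ell^\infty(\Z)\}.
\end{equation}
Second, by \cite[Theorem 2.4]{LR}, if $\lambda\notin\Sigma$ then the winding
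number of $t\mapsto ut+v-\lambda+wt^{-1}$, $|t|=1$, about the origin is the
same for all $(u,v,w)\in U\times V\times W$. Its negative is the
{\sl plus-index} of $A-\lambda I$. We write $\Omega_0$ for the set of all
$\lambda\notin\Sigma$ where it vanishes.
\medskip

{\bf The finite section method (FSM). } The FSM replaces $Ax=b$ by the systems
with matrices $A_n=(a_{ij})_{i,j=l_n}^{r_n}$, where $l_n\downarrow-\infty$ and
$r_n\uparrow+\infty$. In \cite{LR} it is made to converge for invertible
operators that are pseudoergodic on both half-axes, by adapting the cut-offs
to $A$ and shifting the system according to the plus-index. Chandler-Wilde and
Lindner \cite{CWL} later showed that the adaptation can be dropped. In
particular, if $0\in\Omega_0$ then all cut-offs give
\begin{equation}\label{eq:FSM}
\|A^{-1}\|\ \le\ \liminf_{n\to\infty}\|A_n^{-1}\|\ \le\
\limsup_{n\to\infty}\|A_n^{-1}\|\ <\ \infty .
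\end{equation}
Our subject is the size of these numbers.
\medskip

{\bf Motivation. } By \cite[Theorem 2.5 d)]{LR}, the inverses of $A$ and of
its finite sections have norm at most $1/\delta_0$ if
$\delta_0:=v_*-(u^*+w^*)$ is positive. The number $\delta_0$ is then the
distance from the origin to the $(u^*+w^*)$-neighbourhood of $V$, which is a
rough upper bound on $\Sigma$. One would like to replace this neighbourhood by
$\Sigma$ itself, if necessary at the price of a constant and a power. So we
ask whether there are absolute constants $C$ and $k$ such that
\begin{equation}\label{eq:question}
\|A^{-1}\|\ \le\ C\,\dist(0,\Sigma)^{-k}
\qquad\textrm{for all invertible pseudoergodic $A$ with }\|A\|\le3 .
\end{equation}
For arbitrary Jacobi operators, direct sums of Jordan blocks refute such an
estimate. Pseudoergodicity removes that example. A string of rows which
amplifies a solution also occurs repeated any number of times, and in the
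bidiagonal case this turns the amplification into spectrum.

We show that \eqref{eq:question} nevertheless fails, by a margin that is
exponential in a power of the reciprocal distance.
\medskip

{\bf Historic remarks. } Several known results point towards
\eqref{eq:question}. On $\ell^2(\Z)$, operators with constant diagonals are
normal, so that the resolvent norm is $1/\dist(\lambda,\Sigma)$. Trefethen,
Contedini and Embree \cite[Theorem 2]{TCE} computed the resolvent norm of
semi-infinite random bidiagonal matrices and again found first order growth.
Hagger \cite[Corollary 17]{Hagger} proved that the closed numerical range of a
pseudoergodic Jacobi operator is the convex hull of $\Sigma$. This gives
\eqref{eq:question} for $p=2$ with $C=k=1$ if $\Sigma$ is replaced by its
convex hull. Davies \cite[Theorem 20]{Davies} determined $\|A^{-1}\|$ for the
Hatano--Nelson model \cite{HN} with a symmetric real interval $V$. In
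\cite{CWL}, the pseudospectra of finite, semi-infinite and bi-infinite
matrices over $U,V,W$ are compared with each other. We know of no earlier
example that excludes all exponents in \eqref{eq:question}, and of no earlier
polynomial bound in the generality of Theorem \ref{th:finite} below.

Two classical ideas lie behind our construction. A potential that winds
uniformly around a circle can have a constant Lyapunov exponent on an open
set, as in Sarnak's quasi-periodic model \cite{Sarnak}. And continued
fractions whose elements alternate between a number and its conjugate are
extremal in the parabola theorem of Scott and Wall \cite{SW}. We make a
winding potential the extremal one among {\sl all} potentials with values in
$V$, simultaneously for all $\lambda$ in a disk.

\section{Main results}
\subsection{Notations}
The open unit disk, its closure and its boundary are $\D$, $\ovD$ and $\T$.
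All operators below satisfy
\begin{equation}\label{eq:H}
0\ <\ w_*\ \le\ w^*\ <\ u_* .
\end{equation}
This covers the Hatano--Nelson model $U=\{e^g\}$, $W=\{e^{-g}\}$, $g>0$, with
an arbitrary compact set $V\subset\C$. We write $a\asymp b$ if $a/b$ stays
between two positive constants.

\subsection{Lower bounds on the inverse}
\begin{theorem}\label{th:main}
There is a $\kappa_0>0$ with the following property. For every sufficiently
small $\delta>0$ there are singletons $U=\{u\}$, $W=\{w\}$ satisfying
\eqref{eq:H} and a finite set $V\subset\C$ such that, with
\[
\Gamma\ :=\ \exp\big(\kappa_0\,\delta^{-1/8}\log(1/\delta)\big),
\]
the following statements hold.

{\bf a) } We have $0\in\Omega_0$, and every $A\in\PE(U,V,W)$ satisfies
\[
\|A\|\le3,\qquad \dist(0,\spec A)\ge\delta,\qquad \|A^{-1}\|\ge\Gamma .
\]

{\bf b) } There are $u',w'$ with $|u-u'|+|w-w'|\le1/\Gamma$ and
$\delta\ovD\subseteq\Sigma(\{u'\},V,\{w'\})$.
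\end{theorem}

So \eqref{eq:question} is false for all $C$ and $k$. By \eqref{eq:FSM}, the
FSM applies to these operators, but no choice of cut-offs brings its stability
constant below $\Gamma$. In terms of pseudospectra, for every small $\eps$
there is a random Jacobi operator of norm at most $3$ whose
$\eps$-pseudospectrum has a point at distance at least $(\log(1/\eps))^{-8}$
from the spectrum. Statement b) shows that the map
$(U,V,W)\mapsto\Sigma(U,V,W)$ satisfies no uniform H\"older estimate in the
Hausdorff metric, even for subsets of $2\ovD$.

\subsection{Prescribing the spectrum and the resolvent near a point}
Theorem \ref{th:main} is a special case of the following result. It describes
the spectrum and the resolvent norm on a disk by a single holomorphic
function, whose first Taylor coefficients are at our disposal.

\begin{theorem}\label{th:model}
There is a $\kappa\in(0,1)$ with the following property. Let $m\in\N$ and
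\[
N:=2m+1,\qquad 0<c\le\kappa N^{-5/2},\qquad r:=\kappa\,c^2N^{-3},
\]
and let $P(\lambda)=P_0+P_1\lambda+\dots+P_m\lambda^m$ have real coefficients
with $\sum|P_n|\le c$. Put $U=\{e^{-P_0}\}$ and $W=\{-c\,e^{P_0}\}$. Then there
are a set $V\subset\T+3c\,\ovD$ of $N$ points, independent of $P_0$, and a
holomorphic function $f$ on $\frac14\D$ with
\begin{equation}\label{eq:jet}
|f(\lambda)-P(\lambda)|\ \le\ 2\,(2|\lambda|)^{m+1},
\end{equation}
such that the following holds for all $A\in\PE(U,V,W)$ and $|\lambda|\le r$.

{\bf a) } If $\re f(\lambda)\le0$ then $\lambda\in\spec A$.

{\bf b) } If $\re f(\lambda)>0$ then $\lambda\in\Omega_0$ and
\[
\frac1{2\,\re f(\lambda)}\ \le\ \|(A-\lambda I)^{-1}\|\ \le\
\frac2{\re f(\lambda)} .
\]
\end{theorem}

\begin{corollary}\label{cor:order}
Let $N\ge3$ be odd, $0<c\le\kappa N^{-5/2}$, $U=\{1\}$ and $W=\{-c\}$.

{\bf a) } For every integer $k$ with $1\le k\le(N-1)/2$ there are a set $V$ of
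$N$ points and a $\zeta\in\T$ such that $0\in\Sigma$, $t\zeta\in\Omega_0$ for
small $t>0$, and all $A\in\PE(U,V,W)$ satisfy
\[
\dist(t\zeta,\Sigma)\asymp t,\qquad \|(A-t\zeta I)^{-1}\|\asymp t^{-k}
\qquad\textrm{as }t\downarrow0 .
\]

{\bf b) } The same conclusion holds for some integer $k\ge(N+1)/2$.
\end{corollary}

\begin{remark}
{\bf a) } These are Hatano--Nelson operators with a complex potential. Indeed,
multiplication by $\ri c^{-1/2}$ and conjugation with the isometry
${\rm diag}(\ri^n)$ turn the off-diagonal entries into $e^{\pm g}$, where
$e^g=c^{-1/2}e^{-P_0}$.

{\bf b) } The eigenvalues of the finite sections give no warning of the large
inverses. Every finite section is similar to a matrix with both off-diagonals
equal to $\ri\sqrt c$, so that its eigenvalues lie within $2\sqrt c+3c$ of
$\T$.
\end{remark}

\subsection{Upper bounds}
The operator in Theorem \ref{th:main} depends on $\delta$. Under
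\eqref{eq:H} this cannot be avoided.

\begin{theorem}\label{th:finite}
Let $U,V,W$ satisfy \eqref{eq:H} and let $A\in\PE(U,V,W)$. Then there are $C$
and $k$, depending on the operator, such that
\[
\|(A-\lambda I)^{-1}\|\ \le\ C\,\dist(\lambda,\Sigma)^{-k}
\qquad\textrm{whenever}\quad 0<\dist(\lambda,\Sigma)\le1 .
\]
\end{theorem}

For small $c$, the order in Corollary \ref{cor:order} b) is also optimal up to
a factor of two.

\begin{theorem}\label{th:N}
There are absolute constants $\kappa_1,C>0$ with the following property.
Suppose that \eqref{eq:H} holds, $V$ has at most $N$ points, $u^*=1$ and
$w^*\le\kappa_1N^{-4}$. Then
\[
\|(A-\lambda I)^{-1}\|\ \le\ CN^2\,
\min\big(\tfrac12,\dist(\lambda,\Sigma)\big)^{-N}
\]
for all $A\in\PE(U,V,W)$ and $\lambda\in\Omega_0$.
\end{theorem}

We do not claim that the exponent $1/8$ in Theorem \ref{th:main} is optimal.
We also leave open whether any function of $\dist(0,\Sigma)$ bounds
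$\|A^{-1}\|$ for all pseudoergodic $A$ with $\|A\|\le3$.

\section{Background theory and proofs}
\subsection{Transfer matrices and continued fractions}
Assume \eqref{eq:H} and put $\theta:=w^*/u_*<1$. For $B\in M(U,V,W)$ and
$X_n:=(x_n,x_{n+1})^\top$, the equation $(B-\lambda I)x=b$ reads
\begin{equation}\label{eq:transfer}
X_{n-1}=T_nX_n+\binom{b_n/u_n}{0},\qquad
T_n:=\begin{pmatrix}(\lambda-v_n)/u_n&-w_n/u_n\\1&0\end{pmatrix}.
\end{equation}
Note that $0<|\det T_n|\le\theta$. If $B$ has period $L$, we call
$T_1\cdots T_L$ its {\sl monodromy} and put
\[
\gamma_B(\lambda)\ :=\ \frac1L\log\rho(T_1\cdots T_L),
\]
where $\rho$ is the spectral radius. This is a continuous function of
$\lambda$. Part a) of the first lemma is the gluing argument of Davies
\cite[Theorems 10--12]{Davies}. Part b) uses the imaginary gauge
transformation of \cite{HN}.

\begin{lemma}\label{lem:sign}
Let $B,B'\in M(U,V,W)$ be periodic and let $A\in\PE(U,V,W)$.

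{\bf a) } If $\gamma_B(\lambda)\le0\le\gamma_{B'}(\lambda)$ then
$\lambda\in\Sigma$. Hence, for $\lambda\notin\Sigma$, the numbers
$\gamma_B(\lambda)$ are either all positive or all negative. They are positive
if and only if $\lambda\in\Omega_0$.

{\bf b) } If $\lambda\notin\Sigma$ then
$\|(A-\lambda I)^{-1}\|^{-1}\le(u^*+w^*)\big(e^{|\gamma_B(\lambda)|}-1\big)$.
\end{lemma}
\begin{proof}
{\bf a) } Take the rows $n\le0$ from $B$ and the rows $n\ge1$ from $B'$. Let
$X_0$ be an eigenvector of the monodromy of $B'$ for an eigenvalue of modulus
at least $1$. The resulting solution of the homogeneous equation is bounded as
$n\to+\infty$. The monodromy of $B$ has spectral radius at most $1$ and a
determinant of modulus less than $1$, so that its powers are bounded. Thus the
solution is also bounded as $n\to-\infty$, and \eqref{eq:Sigma} applies.

For constant rows $(u,v,w)$, the eigenvalues of $T_1$ are the zeros of
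$ut^2+(v-\lambda)t+w$. At least one of them is in $\D$. The winding number
from the introduction vanishes if and only if the other one is outside $\ovD$.

{\bf b) } Let $\gamma=\gamma_B(\lambda)$. Replacing $(u_n,w_n)$ by
$(e^\gamma u_n,e^{-\gamma}w_n)$ turns $T_n$ into $e^{-\gamma}GT_nG^{-1}$ with
$G={\rm diag}(1,e^\gamma)$. The new monodromy of $B$ has an eigenvalue in
$\T$, so that $\lambda\in\Sigma(e^\gamma U,V,e^{-\gamma}W)$. The same
replacement in $A$ therefore gives an operator $A'$ with
$\lambda\in\spec A'$. Now use $\|(A-\lambda I)^{-1}\|^{-1}\le\|A-A'\|$.
\end{proof}

Let $(q_n)_{n\in\Z}$ be a sequence with $|q_n|\le\tau\le1/100$. The maps
$t\mapsto q_n/(1-t)$ send $2\tau\ovD$ into itself with Lipschitz constant at
most $2\tau$. So there are unique sequences $(t_n)$ and $(s_n)$ in $2\tau\ovD$
with
\[
t_n=\frac{q_n}{1-t_{n-1}},\qquad s_n=\frac{q_n}{1-s_{n+1}} .
\]
Being uniform limits of finite continued fractions, they depend continuously,
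or holomorphically, on a parameter if the $q_n$ do. Moreover,
\begin{gather}
|\log(1-t_n)|\le2|q_n|,\qquad t_n=q_n+q_nq_{n-1}+O(\tau^3),\label{eq:cf1}\\
|t_n-t'_n|\le4\tau(2\tau)^j\qquad\textrm{if }q_k=q'_k\textrm{ for }n-j<k\le n,
\label{eq:cf2}
\end{gather}
where $(t_n')$ belongs to a second such sequence $(q_n')$ and $j\ge0$. The
mirror images of these formulas hold for $(s_n)$.

For $B\in M(U,V,W)$ we apply this to
\begin{equation}\label{eq:q}
a_n:=v_n-\lambda,\qquad q_n:=\frac{u_nw_{n-1}}{a_{n-1}a_n},
\end{equation}
provided that all $|q_n|\le1/100$. The numbers $d_n:=a_n(1-t_n)$ satisfy
$d_n=a_n-u_nw_{n-1}/d_{n-1}$. They are the pivots of the LU factorization
\begin{equation}\label{eq:LU}
\big((B-\lambda I)x\big)_n=d_ny_n+u_ny_{n-1},\qquad
y_n=x_n+\frac{w_n}{d_n}\,x_{n+1}.
\end{equation}
Write $\langle\,\cdot\,\rangle$ for the mean of a periodic sequence. If $B$ is
periodic then
\begin{equation}\label{eq:gamma}
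\gamma_B(\lambda)\ =\ \big\langle\log|a_n(1-t_n)/u_n|\big\rangle\ =\
\big\langle\log|a_n(1-s_n)/u_n|\big\rangle .
\end{equation}
Indeed, by \eqref{eq:LU}, the row $(1,w_0/d_0)$ is a left eigenvector of the
monodromy, with eigenvalue $\mu=\prod_{n=1}^L(-d_n/u_n)$. This is the larger
eigenvalue, because the determinant divided by $\mu^2$ equals
$\prod q_n(1-t_n)^{-2}$, which lies in $\D$. Likewise,
$u_nx_{n-1}=-a_n(1-s_{n+1})x_n$ defines a solution of $Bx=\lambda x$. It yields
the eigenvalue $\prod(-a_n(1-s_n)/u_n)$, which is the larger one for the same
reason.

\begin{lemma}\label{lem:upper}
Let $\alpha:=\dist(\lambda,V)$ satisfy $u^*w^*\le\alpha^2/100$ and
$w^*\le\alpha/100$. Suppose that $\gamma_B(\lambda)\ge\gamma>0$ for all
periodic $B\in M(U,V,W)$. Then, for every $A\in M(U,V,W)$, the operator
$A-\lambda I$ is invertible and
\[
\|(A-\lambda I)^{-1}\|\ \le\ \frac{1.1}{\alpha\,(1-e^{-\gamma})} .
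\]
\end{lemma}
\begin{proof}
Take $\tau=1/100$, so that $|d_n|\ge0.98\,\alpha$. For $j<i$, let $B$ be the
periodic continuation of the rows $j+1,\dots,i$ of $A$. The two operators have
the same $q_k$ for $j+2\le k\le i$. By \eqref{eq:cf2}, their sums
$\sum_{k=j+1}^i\log|1-t_k|$ differ by at most $4\tau/(1-2\tau)^2<0.042$. So
\eqref{eq:gamma} gives, for the pivots of $A$,
\[
\prod_{k=j+1}^i|u_k/d_k|\ \le\ 1.05\,e^{-\gamma(i-j)} .
\]
The lower triangular matrix with entries $d_j^{-1}\prod_{k=j+1}^i(-u_k/d_k)$,
$i\ge j$, thus has norm at most $1.05/(0.98\,\alpha(1-e^{-\gamma}))$. It
inverts the first factor in \eqref{eq:LU}. The second factor is within $1/98$
of the identity.
\end{proof}

\subsection{The construction}
The set $V$ will be a small perturbation of the $N$-th roots of unity. To
first order in $c$, the exponent $\gamma_B(0)$ is smallest if the products of
neighbouring diagonal entries are close to $-1$. As $N$ is odd, they must miss
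$-1$ by an angle of about $\pm\pi/N$. The second order term makes the two
signs alternate, and this forces the diagonal to run through all of $V$. The
minimal exponent is then close to the logarithmic potential of a regular
$N$-gon, which is very flat at the centre. The perturbation of $V$ restores
the flatness that is lost through $c\ne0$.

\begin{proofof}{Theorem \ref{th:model}}
Let $\sigma>0$ be a small absolute constant and put $\kappa=\sigma^2$. The
constants in $O(\cdot)$ are absolute and do not depend on $\sigma$. We will
often use that $c\le\sigma N^{-2}$ and $Nr\le\sigma c^2N^{-2}$.
\medskip

{\bf Step 0: Letters, words and bonds. } Put $\eta:=\pi/N$ and
$\omega:=e^{2\ri\eta}$. Let $\cK$ be the compact convex set of all real vectors
$(\xi,h)=(\xi_1,\dots,\xi_m,h_0,\dots,h_m)$ with
\[
\|\xi\|_2\le\tfrac12\,\sigma N^{-3/2},\qquad |h_l|\le2c .
\]
Extend $h$ to $\Z/N\Z$ by $h_{-l}=h_l$, and put, for $l\in\Z/N\Z$,
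\[
\ph_l:=2\sum_{n=1}^m\xi_n\sin(2nl\eta),\qquad
z_l:=\omega^l\,e^{h_l+\ri\ph_l},\qquad V:=\{z_l:l\in\Z/N\Z\}.
\]
Then $|\ph_l|\le\sigma/N$, $z_{-l}=\overline{z_l}$ and
$|z_l-\omega^l|\le1/(2N)$. In particular, the $z_l$ are distinct.

An operator $B\in M(U,V,W)$ is the same thing as a {\sl word}
$(l_n)_{n\in\Z}$ over $\Z/N\Z$, via $v_n=z_{l_n}$. In \eqref{eq:q} we have
$q_n=-c/(a_{n-1}a_n)$, which does not involve $P_0$. For
$|\lambda|\le r_0:=1-1/N$,
\begin{equation}\label{eq:far}
|z_l-\lambda|\ \ge\ \tfrac12|\omega^l-\lambda|\ \ge\ 1/(2N),
\end{equation}
so that $|q_n|\le4cN^2\le1/100$. To the pair of positions $(n-1,n)$, called
{\sl bond $n$}, we assign the {\sl energy}
\[
e_n(\lambda)\ :=\ \tfrac12\log\big|a_{n-1}a_n(1-t_n)(1-s_n)\big| .
\]
This expression is invariant under reversal of the word. By \eqref{eq:gamma},
\begin{equation}\label{eq:mean}
\gamma_B(\lambda)\ =\ \langle e_n(\lambda)\rangle+P_0
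\qquad\textrm{for periodic }B .
\end{equation}
The {\sl type} of bond $n$ is the odd integer $k_n\in(-N,N]$ with
$k_n\equiv N-2(l_{n-1}+l_n)$ modulo $2N$. A bond is {\sl good} if its type is
$\pm1$ and {\sl bad} otherwise. For $|\lambda|\le r$,
\begin{equation}\label{eq:qpolar}
q_n\ =\ c\,e^{\ri(k_n\eta+\psi_n)}\,(1+O(c)),\qquad
\psi_n\in\R,\quad|\psi_n|\le2\sigma/N .
\end{equation}
We have $|\cos(k\eta+\psi)-\cos k\eta|\le|k\eta\psi|+\psi^2$. Also,
$\log|a_n|=h_{l_n}+O(r)$, and both $\log|1-t_n|$ and $\log|1-s_n|$ equal
$-\re q_n+O(c^2)$. Hence, for every word and $|\lambda|\le r$,
\begin{equation}\label{eq:first}
e_n(\lambda)\ =\ \tfrac12(h_{l_{n-1}}+h_{l_n})-c\cos(k_n\eta)
+O\big(|k_n|\,\sigma cN^{-2}\big).
\end{equation}

The {\sl zigzag word} is defined by
\[
l^*_{2i}:=i,\qquad l^*_{2i+1}:=m-i,\qquad i\in\Z .
\]
In this proof, a star marks quantities that belong to this word. It has period
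$2N$. In one period, every letter occurs once at an even and once at an odd
position. Its bonds have the types $+1$ and $-1$ alternately. One checks that
$l^*_{-j}=-l^*_j$ and $l^*_{N-j}=l^*_j$. Consequently $l^*_{j+N}=-l^*_j$ and
\begin{equation}\label{eq:sym}
e^*_j(0)\ =\ e^*_{1-j}(0)\ =\ e^*_{N+1-j}(0).
\end{equation}
For $|\lambda|\le r_0$ put
\[
J(\lambda):=\big\langle\log(1-t_j^*(\lambda))\big\rangle,\qquad
F(\lambda):=\frac1N\sum_l\Big(h_l+\log\big(1-\lambda/z_l\big)\Big)+J(\lambda).
\]
Then $\re F=\langle e_j^*\rangle$, by \eqref{eq:gamma}. The Taylor
coefficients $J_n$ and $F_n$ at the origin are real, because a shift by $N$
conjugates the diagonal of the zigzag operator.
\medskip

{\bf Step 1: Choice of the parameters. } We claim that some $(\xi,h)\in\cK$
satisfies
\begin{align}
F_n&=P_n\qquad\textrm{for }n=1,\dots,m,\label{eq:flat}\\
e_j^*(0)&=0\qquad\textrm{for all }j\in\Z .\label{eq:tie}
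\end{align}
To see this, we define a continuous map $(\xi,h)\mapsto(\xi',h')$ of $\cK$
into itself.

By \eqref{eq:cf1} and \eqref{eq:far}, on the circle $|\lambda|=r_0$,
\[
|J(\lambda)|\ \le\ c\,\big\langle|a_{j-1}^*|^{-2}+|a_j^*|^{-2}\big\rangle
\ \le\ \frac{8c}N\sum_l|\omega^l-\lambda|^{-2}\ =\ O(cN).
\]
Here we used that the distance from $\lambda$ to the $i$-th nearest root of
unity is at least a constant times $i/N$. Since $r_0^{-m}=O(1)$, Parseval's
identity gives $\|(J_1,\dots,J_m)\|_2=O(cN)$. For $1\le n\le m$ we have
\[
z_l^{-n}=\omega^{-nl}\big(1-\ri n\ph_l+O(n^2\ph_l^2+nc)\big),\quad
\frac1N\sum_l\omega^{-nl}\ph_l=-\ri\xi_n,\quad
\frac1N\sum_l\ph_l^2=2\|\xi\|_2^2 .
\]
It follows that
\[
F_n\ =\ J_n-\frac1{nN}\sum_lz_l^{-n}\ =\ \xi_n+J_n+O\big(n\|\xi\|_2^2+c\big).
\]
Put $\xi_n':=\xi_n-F_n+P_n$. For small $\sigma$,
\[
\|\xi'\|_2\ =\ O\big(cN+N^{3/2}\|\xi\|_2^2\big)\ =\ O(\sigma^2N^{-3/2})
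\ \le\ \tfrac12\,\sigma N^{-3/2}.
\]

Next write $H_j:=h_{l_j^*}$. The letters $l_0^*,\dots,l_m^*$ are a permutation
of $0,\dots,m$, so that $H_0,\dots,H_m$ serve as coordinates for $h$. Also
$H_{m+1}=H_m$. By \eqref{eq:first},
\begin{equation}\label{eq:b}
b_j\ :=\ \tfrac12(H_{j-1}+H_j)-e_j^*(0)\ =\ c\cos\eta+O(\sigma cN^{-2}).
\end{equation}
Define $h'$ by $H_m':=b_{m+1}$ and $H'_{j-1}:=2b_j-H_j'$ for $j=m,\dots,1$.
Then $H_j'=c\cos\eta+O(\sigma c/N)$, and hence $|H_j'|\le2c$.

By Brouwer's theorem our map has a fixed point. There we have \eqref{eq:flat},
and $e_j^*(0)=0$ for $j=1,\dots,m+1$. By \eqref{eq:sym}, the sequence
$(e_j^*(0))$ has period $N$ and also vanishes for $j=-m,\dots,0$. This proves
\eqref{eq:tie}.

We fix these parameters, which were chosen without reference to $P_0$, and put
$f:=F+P_0$. By \eqref{eq:tie}, $F_0=0$. On $\frac12\ovD$ we have
$|F|\le\log2+O(c)\le1$, so that $|F_n|\le2^n$. Together with \eqref{eq:flat}
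this gives \eqref{eq:jet}.

From now on let $|\lambda|\le r$. The functions $e_j^*$ are harmonic and
$O(1)$ on $\frac12\D$, and they vanish at the origin. Therefore
\begin{equation}\label{eq:small}
e_j^*(\lambda)=O(r),\qquad \re F(\lambda)=O(r).
\end{equation}
We call $e_n(\lambda)-\re F(\lambda)$ the {\sl excess} of bond $n$. The next
two steps show that every periodic word has non-negative mean excess.
\medskip

{\bf Step 2: Bad bonds. } Let bond $n$ have type $k$ with $|k|\ge3$. Choose an
even $j$ with $l_j^*=l_{n-1}$. Then $l^*_{j+k}=(N-k)/2-l_{n-1}=l_n$. As $k$ is
odd, $H_j+H_{j+k}$ is an alternating sum of $|k|$ consecutive terms
$H_{i-1}+H_i=2b_i$, starting and ending with a plus sign. By \eqref{eq:b},
\[
\tfrac12(h_{l_{n-1}}+h_{l_n})\ =\ c\cos\eta+O\big(|k|\,\sigma cN^{-2}\big),
\]
and \eqref{eq:first} becomes
\begin{equation}\label{eq:bad}
e_n(\lambda)\ =\ c\,(\cos\eta-\cos k\eta)+O\big(|k|\,\sigma cN^{-2}\big).
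\end{equation}
For $3\le|k|\le N$,
\[
\cos\eta-\cos k\eta\ \ge\ 2\sin^2\frac{(|k|-1)\eta}2\ \ge\
\frac{2(|k|-1)^2}{N^2}\ \ge\ \frac{8|k|}{3N^2}.
\]
In view of \eqref{eq:small}, every bad bond has excess at least $6cN^{-2}$.
\medskip

{\bf Step 3: Runs of good bonds. } A {\sl run} is a maximal interval of good
bonds with alternating types. A letter and the type of the following bond
determine the next letter. In the zigzag word, every letter occurs followed by
each of the types $\pm1$. So the letters of a run form a piece of the zigzag
word. If a periodic word has an infinite run, it is therefore a shift of the
zigzag word and has mean excess zero.

Otherwise, let the bonds $i,\dots,j$ form a run. After shifting the zigzag
word, we have $l_n=l_n^*$ for $i-1\le n\le j$, and so $q_n=q_n^*$ for
$i\le n\le j$. From \eqref{eq:cf1} and \eqref{eq:cf2} with $\tau=2c$ we get
\[
t_i-t_i^*=q_i(q_{i-1}-q^*_{i-1})+O(c^3),\qquad
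\sum_{n=i+1}^j|t_n-t_n^*|=O(c^3),
\]
and the mirror image of this for $s_n-s_n^*$. Hence
\begin{equation}\label{eq:run}
\sum_{n=i}^j(e_n-e_n^*)\ =\ \tfrac12\re\big[q_i(q^*_{i-1}-q_{i-1})\big]
+\tfrac12\re\big[q_j(q^*_{j+1}-q_{j+1})\big]+O(c^3).
\end{equation}
The numbers $e_n^*-\re F$ are $O(r)$, and any $2N$ consecutive ones add up to
zero. Their sum over the run is thus $O(Nr)$, whatever its length. So the
total excess of the run equals the two end terms in \eqref{eq:run} plus
$O(\sigma c^2N^{-2})$.

Consider the right end; the left one is treated in the same way. Suppose first
that bond $j+1$ is good. By maximality it has the same type as bond $j$, so
that $l_{j+1}=l_{j-1}$ and $q_{j+1}=q_j$. In the zigzag word, bond $j+1$ has
the opposite type. By \eqref{eq:qpolar} and $\sin\eta\ge2/N$, the end term is
\[
\tfrac12c^2\big(1-\cos2\eta+O(\sigma N^{-2})\big)\ =\
c^2\big(\sin^2\eta+O(\sigma N^{-2})\big)\ \ge\ 3c^2N^{-2}.
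\]
Now suppose that bond $j+1$ is bad. Then the end term is $O(c^2)$, and we add
to it half of the excess of that bad bond. By step 2 the sum is at least
$3cN^{-2}-O(c^2)\ge3c^2N^{-2}$.

A bad bond is adjacent to at most two ends of runs, so its remaining excess is
non-negative. After the transfers, every run has total excess at least
$(6-O(\sigma))\,c^2N^{-2}>0$. Hence the mean excess is non-negative. By
\eqref{eq:mean} we have shown that
\begin{equation}\label{eq:min}
\min\{\gamma_B(\lambda):B\in M(U,V,W)\textrm{ periodic}\}\ =\ \re f(\lambda),
\qquad|\lambda|\le r,
\end{equation}
the minimum being attained by the zigzag operator.
\medskip

{\bf Step 4: Spectrum and resolvent. } All bonds of the constant word $l_n=0$
have type $N$. By \eqref{eq:bad} and $\cos\eta\ge\frac12$, their energy exceeds
$c\ge|P_0|$. So the corresponding operator $B'$ has $\gamma_{B'}(\lambda)>0$.
Statement a) now follows from \eqref{eq:min} and Lemma \ref{lem:sign} a).

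Let $\gamma:=\re f(\lambda)>0$. Then $\gamma\le2c$ by \eqref{eq:small}, while
$\dist(\lambda,V)$ and $u^*+w^*$ both equal $1+O(c)$. By \eqref{eq:min} and
Lemma \ref{lem:upper}, $\lambda\notin\Sigma$ and the upper bound in b) holds.
Lemma \ref{lem:sign}, applied to the zigzag operator, gives
$\lambda\in\Omega_0$ and the lower bound.
\end{proofof}

\begin{proofof}{Theorem \ref{th:main}}
Let $N=2m+1$ be the largest odd integer with $\kappa^3N^{-8}\ge\delta$, and
take $c=\kappa N^{-5/2}$. Then $r\ge\delta$ and $m\asymp\delta^{-1/8}$. Put
$\eps:=3(2\delta)^{m+1}$. For small $\delta$ and a suitable $\kappa_0$ we have
$\eps\le c$ and $3\eps\le1/\Gamma$.

Apply Theorem \ref{th:model} with the constant polynomial $P=\eps$. Clearly
$\|A\|\le2+O(c)\le3$. By \eqref{eq:jet}, $f(0)=\eps$ and $\re f\ge\eps/3$ on
$\delta\ovD$. So $\delta\ovD\subset\Omega_0$ and
$\|A^{-1}\|\ge1/(2\eps)\ge\Gamma$, which is a).

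The choice $P=-\eps$ leads to the same set $V$ and changes $u$ and $w$ by at
most $3\eps$ in total. Now $\re f<0$ on $\delta\ovD$, which gives b).
\end{proofof}

\begin{proofof}{Corollary \ref{cor:order}}
Take $P=c\lambda^k$ for a) and $P=0$ for b). In the second case $f$ does not
vanish identically. Indeed, $e^{2NF}$ is, up to a constant factor, an
eigenvalue of the zigzag monodromy. That matrix has constant determinant, and
its trace is a polynomial of degree $2N$ in $\lambda$, so none of its
eigenvalues is constant.

In both cases, therefore, $f(\lambda)=f_k\lambda^k+O(|\lambda|^{k+1})$ with
$f_k\ne0$, where $k\ge m+1$ in case b). Choose $\zeta\in\T$ with
$f_k\zeta^k>0$. For small $t>0$ we have $\re f\asymp t^k$ on the disk
$|\lambda-t\zeta|\le t/(4k)$. By Theorem \ref{th:model}, this disk lies in
$\Omega_0$, the resolvent norm at its centre is $\asymp t^{-k}$, and
$0\in\Sigma$.
\end{proofof}

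\subsection{The upper bounds}
Both proofs use Carath\'eodory's inequality: if $\sum F_n\lambda^n$ has
positive real part on $\delta\D$, then
\begin{equation}\label{eq:Cara}
|F_n|\ \le\ 2\,\delta^{-n}\,\re F_0,\qquad n\ge1 .
\end{equation}

\begin{proofof}{Theorem \ref{th:N}}
After translating $V$ we may assume that the point in question is
$0\in\Omega_0$. Put $c:=w^*$ and $\delta:=\min(\frac12,\dist(0,\Sigma))$. We
have $v_*\ge1-c$, since otherwise some $ut+v+wt^{-1}$ with $|u|=1$ would have
winding number $1$. So $|q_n|\le16cN^2\le1/100$ for $|\lambda|\le1-1/(2N)$ if
$\kappa_1$ is small.

Let $B$ be periodic and $\gamma:=\gamma_B(0)$. By \eqref{eq:gamma},
\[
\gamma_B(\lambda)=\gamma+\re\sum_{n\ge1}\Big(J_n-\frac{\mu_n}n\Big)\lambda^n,
\qquad \mu_n:=\langle v_j^{-n}\rangle,
\]
where the $J_n$ are the Taylor coefficients of $\langle\log(1-t_j)\rangle$.
That function is $O(cN^2)$ on $|\lambda|=1-1/(2N)$. Parseval's identity and the
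Cauchy--Schwarz inequality give $\sum_{n=1}^Nn|J_n|=O(cN^{7/2})$. By Lemma
\ref{lem:sign} a), $\gamma_B$ is positive at $0$ and has no zero in
$\delta\D$. So \eqref{eq:Cara} yields
\begin{equation}\label{eq:moments}
\sum_{n=1}^N|\mu_n|\ =\ O\big(N^2\gamma\,\delta^{-N}+cN^{7/2}\big).
\end{equation}
Put $\mu_n':=\langle(|v_j|/v_j)^n\rangle$ for $n\in\Z$. As $V$ has at most $N$
points, the Hermitian matrix $(\mu'_{i-k})_{i,k=0}^N$ has rank at most $N$.
Being singular, it is not strictly diagonally dominant, so that
\[
\sum_{n=1}^N|\mu_n'|\ \ge\ \tfrac12 .
\]
From \eqref{eq:gamma} and $|u_j|\le1$ we get
$\langle\log|v_j|\rangle\le\gamma+O(c)$. Since $\log|v_j|\ge-2c$, also
$\langle\,|\log|v_j||\,\rangle\le\gamma+O(c)$. For $n\le N$ we have
$|v_j|^{-n}\le2$, and hence $|\mu_n-\mu_n'|=O(n(\gamma+c))$. Thus the bound
\eqref{eq:moments} holds for the $\mu_n'$ as well. For small $\kappa_1$ this
forces $\gamma\ge\delta^N/(C'N^2)$ with an absolute constant $C'$. Now apply
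Lemma \ref{lem:upper}.
\end{proofof}

Theorem \ref{th:finite} has no smallness assumption, so that the continued
fractions are not available. In their place we use the following
characterization of uniform hyperbolicity \cite{DFLY}, whose real version is
due to Yoccoz \cite{Yoccoz}.

\begin{theorem}\label{th:UH}
Let $S$ be a homeomorphism of a compact metric space $\cX$, and let
$M:\cX\to\C^{2\times2}$ be continuous with $|\det M|=1$. Write
$M_n:=M(S^n\chi)$ for $\chi\in\cX$. Suppose that $\|M_1\cdots M_n\|$ grows at
least exponentially in $n$, uniformly in $\chi$. Then there are constants
$C>0$, $\beta>1$ and lines $E^\pm(\chi)\subset\C^2$, continuous in $\chi$, such
that every solution of $Y_{n-1}=M_nY_n$ with $Y_0\in E^\pm(\chi)$ satisfies
\[
Y_n\in E^\pm(S^n\chi)\quad(n\in\Z),\qquad
\|Y_{\pm n}\|\le C\beta^{-n}\|Y_0\|\quad(n\ge0).
\]
In particular, the angle between $E^+$ and $E^-$ is bounded below, and the
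recursion has no non-zero bounded solution.
\end{theorem}

Fix $U,V,W$ with \eqref{eq:H} and $A\in\PE(U,V,W)$. From here on, constants
may depend on these sets. Let
$\Lambda:=\{\lambda:\dist(\lambda,\Sigma)\le1\}$. For $K\ge1$, let $\cX_K$ be
the set of all pairs $(B,\lambda)\in M(U,V,W)\times\Lambda$ with
\[
\|T_{j+1}\cdots T_{j+n}\|\ \ge\ K^{-1}\theta^{n/4}
\qquad\textrm{for all }j\in\Z,\ n\in\N .
\]
This set is shift invariant, and it is compact under entrywise convergence.
Products of $n$ of the normalized matrices $M_j:=|\det T_j|^{-1/2}\,T_j$ have
norm at least $K^{-1}\theta^{-n/4}$ on $\cX_K$. So Theorem \ref{th:UH} applies
to them.

\begin{lemma}\label{lem:witness}
There is a $K\ge1$ with the following property. Let
$\lambda\in\Lambda\setminus\Sigma$ and $0<\eps\le\frac14\log(1/\theta)$. If
$\|(A-\lambda I)^{-1}\|>K/\eps$, then there is a periodic $B$ with
$|\gamma_B(\lambda)|\le\eps$ and $(B,\lambda)\in\cX_K$.
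\end{lemma}
\begin{proof}
The constants $C$ below do not depend on $\lambda$ and $\eps$. We either find
$B$, or we solve $(A-\lambda I)x=b$, for $b$ the $j$-th unit vector and every
$j$, by a sequence with
\begin{equation}\label{eq:Green}
|x_i|\ \le\ Ce^{-\eps|i-j|}.
\end{equation}
The second alternative implies $\|(A-\lambda I)^{-1}\|\le C/\eps$ and is thus
excluded for large $K$. By Lemma \ref{lem:sign} a) there are two cases.

{\sl Case 1: all $\gamma_B(\lambda)$ are positive.} Every product of transfer
matrices is the monodromy of some periodic operator and hence has norm at
least $1$. So $(B,\lambda)\in\cX_1$ for all $B\in M(U,V,W)$, and we are done
unless all $\gamma_B(\lambda)$ exceed $\eps$. In that case every product
$T=T_{i+1}\cdots T_{i+n}$ along $A$ has $\|T\|\ge e^{\eps n}$.

Let $E_i^\pm$ be the lines of Theorem \ref{th:UH} for $\cX_1$ at position $i$
of $(A,\lambda)$. On $E^-_{i+n}$ the norm of $T$ is at most $C\theta^{n/2}$,
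and it is at most $C$ times the norm of $T$ on $E^+_{i+n}$. By the bound on
the angle, the latter norm is at least
$C^{-1}\|T\|\ge C^{-1}e^{\eps n}$. Split $(1/u_j,0)^\top=Y^-+Y^+$ with
$Y^\pm\in E^\pm_{j-1}$. Put $X_{j-1}:=Y^-$ and $X_j:=-T_j^{-1}Y^+$, and
continue by \eqref{eq:transfer} in both directions. This solution satisfies
\eqref{eq:Green}.

{\sl Case 2: all $\gamma_B(\lambda)$ are negative.} For a string ${\bf a}$ of
$n\ge0$ rows, let $T({\bf a})$ be the product of its transfer matrices, and
put $D({\bf a}):=e^{\eps n}T({\bf a})_{11}$. Let a prime on the left or right
denote the removal of the first or last row. For $n\ge2$,
\begin{equation}\label{eq:entries}
e^{\eps n}\,T({\bf a})\ =\
\begin{pmatrix}
D({\bf a})&-e^{\eps}\frac{w_n}{u_n}\,D({\bf a}')\\[1mm]
e^{\eps}D({}'{\bf a})&-e^{2\eps}\frac{w_n}{u_n}\,D({}'{\bf a}')
\end{pmatrix}.
\end{equation}
Choose $R\ge2/(1-\sqrt\theta)$, independent of $\lambda$ and $\eps$, such that
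$|D|\le R$ on all strings of length at most $1$. If $|D|\le R$ on all strings,
then $\|T({\bf a})\|\le Ce^{-\eps n}$. The solution of \eqref{eq:transfer} with
$X_i=0$ for $i\ge j$ then satisfies \eqref{eq:Green}.

Otherwise, take a shortest string ${\bf a}$ with $|D({\bf a})|>R$. Let
$L\ge2$ be its length and $B$ its periodic continuation. By
\eqref{eq:entries},
\[
e^{\eps L}\,|{\rm tr}\,T({\bf a})|\ >\ R\,(1-\theta e^{2\eps})\ \ge\ 2,
\]
so that $-\eps\le\gamma_B(\lambda)<0$. By minimality, all products of $n'<L$
transfer matrices have norm at most $Ce^{-\eps n'}$. Any $n$ consecutive rows
of $B$ can be completed by $n'<L$ further rows to a whole number of periods.
Comparing the spectral radius of the completed product with its norm, we get
\[
e^{-\eps(n+n')}\ \le\ \|T_{i+1}\cdots T_{i+n}\|\cdot Ce^{-\eps n'} .
\]
As $e^{-\eps}\ge\theta^{1/4}$, this shows that $(B,\lambda)\in\cX_K$ for
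$K\ge C$.
\end{proof}

\begin{proofof}{Theorem \ref{th:finite}}
Suppose that for every $k$ there is a $\lambda_k$ with
$\delta_k:=\dist(\lambda_k,\Sigma)\in(0,1]$ and
$\|(A-\lambda_kI)^{-1}\|>k\,\delta_k^{-k}$. We pass to subsequences without
renaming the indices. Then $\lambda_k\to\lambda_0$. Since the resolvent norms
are unbounded, $\lambda_0\in\Sigma$ and $\delta_k\to0$. For large $k$, Lemma
\ref{lem:witness} provides periodic operators $B_k$ with
\[
|\gamma_{B_k}(\lambda_k)|\le\delta_k^k,\qquad(B_k,\lambda_k)\in\cX_K .
\]

There is an open disk $\Delta$ around $\lambda_0$ on which, for all large $k$,
the two eigenvalues of the monodromy of $B_k$ have different moduli. If not,
the moduli agree at points $\lambda_k'\to\lambda_0$, along a subsequence. The
normalized recursion $Y_{n-1}=M_nY_n$ for $(B_k,\lambda_k')$ then has a
non-zero solution with periodic norm. After shifting $B_k$ we may assume that
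$\|Y_n\|\le\|Y_0\|=1$ for all $n$. In the limit we obtain a pair
$(B,\lambda_0)\in\cX_K$ with a non-zero bounded solution, contrary to Theorem
\ref{th:UH}.

So the functions $\gamma_{B_k}$ are harmonic on $\Delta$. They are uniformly
bounded there, because $\|T_n\|$ is bounded above and $|\det T_n|$ is bounded
below. A subsequence therefore converges locally uniformly to a harmonic
function $g$. By Lemma \ref{lem:sign} a), $\gamma_{B_k}$ has constant sign on
$\lambda_k+\delta_k\D$. By \eqref{eq:Cara}, its derivatives of any fixed order
$n$ at $\lambda_k$ are $O(\delta_k^{k-n})$, which tends to zero. Hence $g$
vanishes to infinite order at $\lambda_0$, and so $g=0$ on $\Delta$.

Now fix a point $\lambda\in\Delta\setminus\Sigma$, for example one of the
$\lambda_k$. Then $\gamma_{B_k}(\lambda)\to0$, which contradicts Lemma
\ref{lem:sign} b).
\end{proofof}

\section{An explicit example}
We finally look at the unperturbed polygon, which shows what the fixed point
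argument is needed for. Let $N\ge3$ be odd, let $c>0$ be sufficiently small,
and put
\[
U=\{1\},\qquad V=\{R\,\omega^l:l\in\Z/N\Z\},\qquad W=\{-c\},\qquad
R:=|1+c\,e^{\ri\eta}| .
\]
This corresponds to $\xi=0$ and $h_l=\log R$. For $N=5$, one period of the
zigzag word is $0,2,1,1,2,0,3,4,4,3$. At $\lambda=0$ the continued fractions
can be evaluated exactly. With alternating signs,
\[
q_j^*=\frac{c\,e^{\pm\ri\eta}}{R^2},\qquad
1-t_j^*=1-s_j^*=\frac1{1+c\,e^{\pm\ri\eta}},
\]
so that \eqref{eq:tie} holds. Steps 2--4 did not use \eqref{eq:flat}. Hence
statements a) and b) of Theorem \ref{th:model} are valid with $f=F$.

In terms of the zigzag diagonal $v_j=R\,\omega^{l_j^*}$, we have
\[
q_j^*(\lambda)=\frac{q_j^*(0)}{(1-\lambda/v_{j-1})(1-\lambda/v_j)} .
\]
The sequence $q_j^*(0)$ has period $2$. The sums of $v_j^{-1}$ and of
$v_j^{-2}$ vanish both over the even and over the odd positions of a period.
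So $F_1=0$, and
\[
F_2\ =\ -\Big\langle\frac{q_j^*(0)}{v_{j-1}v_j}\Big\rangle+O(c^2)
\ =\ c\cos\frac{2\pi}N+O(c^2)\ \ne\ 0 .
\]
Near the origin, the resolvent set thus consists of two opposite curvilinear
sectors of opening $\pi/2$. Along their bisectors the resolvent norm grows like
$\dist(\lambda,\Sigma)^{-2}$, whatever the value of $N$. Step 1 raises this
order from $2$ to at least $(N+1)/2$ by moving each vertex of the polygon by a
small fraction of the side length.

\end{document}
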